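\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}
\newcommand{\FF}{\mathbb F}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Optimal Measurement Budget Under A Sparse Additive Belief Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many measurements are needed to select a nearly best alternative from an arbitrary finite set when the truth is a sum of $s$ smooth functions of single features, chosen from $p$ candidates. Counting parameters suggests a budget linear in $p$. We show that this is false even for bounded $s$, and we find the correct exponent. For smoothness $\beta\ge1$ and target opportunity cost $\eps$, the worst case is as hard as a lookup table with $p(ps/\eps^2)^{1/(2\beta-1)}$ alternatives. For every $\eta>0$, our upper and lower bounds agree up to $(p/s)^\eta$ and a logarithm once $s$ exceeds a constant depending on $\beta$ and $\eta$. This holds for Sobolev components at all sufficiently small $\eps$, and for H\"older components on an explicit range of $\eps$. The budget thus grows like $p^{4/3}$ for twice differentiable components and like $p^2$ for Lipschitz components. As the smoothness tends to zero, the exponent of $p$ is unbounded. The upper bound is attained by a fixed design with no variable selection. The lower bound comes from an exact decomposition of the indicator of one alternative into boundedly many smooth functions of single features.
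\end{abstract}

\section{Introduction}

In ranking and selection (R\&S) we are given a set $\cX\subset[0,1]^p$ of at most $M$ alternatives with unknown values $\mu(x)$. We take $N$ noisy measurements, one at a time, and then select an alternative. The opportunity cost is the amount by which the selected value falls short of the best value. If the values are unrelated, as in a lookup table, every alternative has to be measured. A belief model is useful to the extent that it replaces $M$ by a smaller number. A linear model replaces $M$ by $p$, up to a logarithm, whatever the set $\cX$ may be.

Li, Liu and Powell \cite{LLP} proposed the more flexible sparse additive model
\begin{equation}\label{model}
\mu(x)=\sum_{j\in S}f_j(x_j),\qquad |S|\le s,
\end{equation}
in which both the support $S$ and the smooth components $f_j$ are unknown. They designed a knowledge gradient policy for it. For bounded $s$ and smoothness two, they proved an estimation bound that is logarithmic in $p$, assuming a warm start whose design satisfies a sparse Riesz condition. They closed by asking for methods that need fewer structural assumptions. This raises a basic question. If we assume only \eqref{model}, what number replaces $M$?

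There is a natural guess. A component with H\"older smoothness $\beta$ is described to accuracy $\eps$ by about $\eps^{-1/\beta}$ spline coefficients. So for bounded $s$ the whole model has about $p\eps^{-1/\beta}$ coefficients, and sparsity should only help. We prove that this guess is too small by a power of $p$. For $\beta\ge1$, in the ranges given in Theorems \ref{thm:holder} and \ref{thm:sobolev}, the right number is
\begin{equation}\label{Q}
Q:=p\left(\frac{ps}{\eps^2}\right)^{1/(2\beta-1)} .
\end{equation}
We construct sets of nearly $Q$ alternatives on which \emph{every} function equal to $4\eps$ at one alternative and to zero at all the others has exactly the form \eqref{model}. On such a set no policy can do substantially better than measuring the alternatives one by one.

Table \ref{tab:rates} shows the result for a large constant $s$. For the class used in \cite{LLP}, the optimal budget is $p^{4/3}\eps^{-8/3}$. Equivalently, the optimal opportunity cost is $\sqrt p\,N^{-3/8}$. In one dimension the exponent $3/8$ belongs to smoothness $3/2$, so half a derivative is lost.

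\begin{table}[htbp]
\centering\small
\begin{tabular}{llll}
\toprule
Components & Classical lower bound & Optimal budget & Range\\
\midrule
Lipschitz & $p$ & $p^2$ & $\eps$ a small negative power of $p$\\
H\"older, $\beta=2$ & $p\,\eps^{-5/2}$ & $p^{4/3}\eps^{-8/3}$ & $p^{-4}\lesssim\eps\lesssim p^{-\eta}$\\
Sobolev, $\beta=1$ & $p\,\eps^{-4}$ & $p^{2}\eps^{-4}$ & $\eps\lesssim p^{-\eta}$\\
Sobolev, $\beta=2$ & $p\,\eps^{-8/3}$ & $p^{4/3}\eps^{-8/3}$ & $\eps\lesssim p^{-\eta}$\\
\bottomrule
\end{tabular}
\caption{Worst-case budgets for unit noise, $M\ge Q$ and fixed $s\ge s_0(\eta)$, up to factors $p^{O(\eta)}\log M$. The classical bound comes from placing disjoint bumps on each feature.}
\label{tab:rates}
\end{table}

Section \ref{sec:lit} reviews earlier work. Section \ref{sec:prelim} sets up the model and reduces the lower bound to an interpolation problem. Section \ref{sec:lip} solves that problem for Lipschitz components, and Section \ref{sec:smooth} extends the solution to other degrees of smoothness. Section \ref{sec:theory} states the main theorems. All proofs are in Appendix B.

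\section{Literature}\label{sec:lit}

The knowledge gradient policy was developed for lookup table beliefs by Frazier, Powell and Dayanik \cite{FPD}, and for linear beliefs by Negoescu, Frazier and Powell \cite{NFP}. Wang and Powell \cite{WP} give a finite-time analysis. Our question concerns the belief model, so our lower bounds apply to all policies.

In regression, additive models attain one-dimensional rates \cite{Stone}. Under conditions on the design, an unknown support adds only a term logarithmic in $p$ \cite{RLLW,RWY}. Those results measure error on average over a design distribution. Selection is different, because a single unusual alternative can be the best one.

Much of the work on nonparametric optimization allows queries anywhere in a cube. Minimax rates there are known for H\"older functions \cite{WBS,PTPK} and for Mat\'ern kernel classes \cite{SBC,Vakili}. Additive structure is studied in \cite{KSP} for Gaussian process priors, and in \cite{AT} under convexity-type conditions. Tyagi and Vyb\'iral \cite{TV} recover sparse additive structure from queries in a cube. Peng and Yang \cite{PY} treat sparse selection on a product of discrete settings. In R\&S the alternatives are given, and their features cannot in general be varied separately.

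For arbitrary sets of alternatives, sparsity does not remove polynomial dependence on $p$ even in the linear model \cite[Chapter 24]{LS}, although it can when a well conditioned design exists \cite{HLW}. Combining this observation with the usual bump construction gives the classical bounds of Table \ref{tab:rates}. We know of no earlier lower bound for \eqref{model} with bounded $s$ that is superlinear in $p$.

The closest idea comes from misspecified linear models. Du, Kakade, Wang and Yang \cite{DKWY} and Lattimore, Szepesv\'ari and Weisz \cite{LSW} use nearly orthogonal feature vectors to approximate the indicators of many alternatives. They show that approximation error can be amplified by nearly the square root of the dimension. Dong and Yang \cite{DY} study a sparse version. In those constructions the approximation error is an arbitrary small function. Here there is no misspecification. The error at every scale must be cancelled by finer details of the components, and only boundedly many features may be used. Our construction achieves this with polynomial evaluation, the standard hash behind Reed--Solomon codes.

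Our upper bound is not new in method. It is the usual kernel regression bound \cite{CJK,Vakili}, combined with the exchange argument for determinant-maximizing designs \cite{MSTX}. The contribution is the proof that it cannot be substantially improved.

\section{Notation and Preliminaries}\label{sec:prelim}

We write $\delta(z)$ for the function that is $1$ at $z=0$ and $0$ elsewhere. A \emph{binary space} is a finite vector space over $\FF_2$, and linear maps between such spaces are $\FF_2$-linear. Positive constants $c,C$ may change from line to line. They depend only on $\beta$ and, where it appears, $\eta$. Appendix A lists the main symbols.

\subsection{The Minimax Model for Ranking and Selection}

For $\beta>0$ let $\nu=\lceil\beta\rceil-1$. The H\"older ball $\cH^\beta$ consists of the functions on $[0,1]$ with
\[
\max_{0\le i\le\nu}\|f^{(i)}\|_\infty\le1,\qquad |f^{(\nu)}(t)-f^{(\nu)}(t')|\le|t-t'|^{\beta-\nu}.
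\]
For an integer $\beta\ge1$, the Sobolev ball $\cW^\beta$ consists of the functions whose weak derivatives satisfy $\max_{0\le i\le\beta}\|f^{(i)}\|_{L^2}\le1$. It contains $\cH^\beta$.

Measuring $x\in\cX$ returns $\mu(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma\ge0$. A policy knows $\cX$ and all the parameters, and may be sequential and randomized. After $N$ measurements it selects $\hat x\in\cX$ and pays
\[
\mathrm{OC}=\max_{x\in\cX}\mu(x)-\mu(\hat x).
\]
Fix $1\le s\le p$, $M\ge4$, $\eps>0$ and a component class $\cF$. The \emph{optimal budget} $N^*(\cF)$ is the least $N$ with the following property. For every $\cX\subset[0,1]^p$ with $|\cX|\le M$, some policy has $\EE\,\mathrm{OC}\le\eps$ for all truths \eqref{model} with $f_j\in\cF$.

\subsection{Needle Sets}

\begin{definition}
A finite set $\cX\subset[0,1]^p$ is a \emph{needle set} for $\cF$, with sparsity $s$ and height $\Delta$, if for every $x'\in\cX$ the function $x\mapsto\Delta\,\mathbf 1\{x=x'\}$ on $\cX$ has the form \eqref{model} with $f_j\in\cF$.
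\end{definition}

A needle set remains one if we delete alternatives, lower the height or append constant features. The next lemma is the standard lower bound for a lookup table.

\begin{lemma}\label{lem:table}
If there is a needle set for $\cF$ in $[0,1]^p$ with sparsity $s$, height $4\eps$ and $M'\ge4$ alternatives, then
\[
N^*(\cF)\ge\frac1{68}\min\{M,M'\}\left(1+\frac{\sigma^2}{\eps^2}\right).
\]
\end{lemma}

\section{Needle Sets for Lipschitz Components}\label{sec:lip}

We index the alternatives by a binary space $G$. The needle at $i\in G$ is a multiple of $g\mapsto\delta(g-i)$. Our plan is to split $\delta$ into a few summands, so that every translate of a summand is a smooth function of a single feature.

\subsection{Functions Carried by One Feature}

\begin{definition}\label{def:type}
A function $F:G\to\RR$ has \emph{type} $(P,K,A)$ if
\[
F(z)=\varphi_\kappa(L_\kappa z),\qquad \kappa=\kappa(\pi z),
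\]
where $\pi$ is a linear map with at most $P$ values, the label $\kappa$ is an arbitrary function of $\pi z$, the maps $L_\kappa$ are linear with $\sum_\kappa|L_\kappa(G)|\le K$, and $|\varphi_\kappa|\le A$.
\end{definition}

We will create one feature for each value of $\pi$, and the needle at $i$ will use the feature numbered $\pi i$. This feature takes at most $K$ values, one for each pair $(\kappa,L_\kappa g)$. Interpolating $K$ equally spaced values of size $A$ costs about $AK^\beta$ in H\"older norm.

\begin{lemma}\label{lem:realize}
Suppose $\delta$ on $G$ is a sum of at most $s$ functions, each of some type $(P,K,A)$ with $P\le p/s$ and $AK^\beta\le B$. Then there is a needle set for $\cH^\beta$ in $[0,1]^p$ with $|G|$ alternatives, sparsity $s$ and height $c_\beta/B$, where $c_\beta>0$ depends only on $\beta$. All its components are infinitely differentiable, have integral zero and have compact support in $(0,1)$.
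\end{lemma}

We use three rules, each immediate from Definition \ref{def:type}.
\begin{itemize}
\item[(R1)] If $F$ and $F'$ have types $(P,K,A)$ and $(P',K',A')$, then $(z,z')\mapsto F(z)F'(z')$ has type $(PP',KK',AA')$. Take pairs of labels and products of the linear maps.
\item[(R2)] If $|F|\le A$, then $F$ has type $(1,|G|,A)$. Take $\pi=0$ and $L$ the identity.
\item[(R3)] If $|F|\le A$ and $F$ takes at most $K$ values, then $F$ has type $(|G|,K,A)$. Take $\pi$ the identity, $\kappa=F(z)$ and $L_\kappa=0$.
\end{itemize}

\subsection{A Recursive Decomposition}

Fix integers $k\ge2$ and $m\ge1$. The Lipschitz case is $k=2$. Let $u\ge2$ be a power of two, let $T=u^m$, and regard $\FF_u$ as a subfield of $\FF_T$. Put $\chi(v)=(-1)^{\mathrm{Tr}\,v}$, where $\mathrm{Tr}:\FF_T\to\FF_2$ is the trace. Then $\delta(v)=T^{-1}\sum_{\xi\in\FF_T}\chi(\xi v)$.

Choose a basis $\alpha_0,\dots,\alpha_{m-1}$ of $\FF_T$ over $\FF_u$. Encode a string $a\in\FF_u^t$, $t\le m^2$, by the polynomial
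\[
q_a(\xi)=\sum_{i=0}^{t-1}a_{i+1}\,\alpha_{i\bmod m}\,\xi^{\lfloor i/m\rfloor}.
\]
For fixed $\xi$, the hash $a\mapsto q_a(\xi)$ is linear. If $a\ne0$, then $q_a$ has fewer than $m$ roots, and it has none if also $t\le m$.

Let $0\le\ell\le m^2$, and let $y=(y^1,\dots,y^k)$ consist of $k$ strings in $\FF_u^\ell$. Subscripts $\le t$ and $>t$ denote prefixes and suffixes. Define
\[
S_t(\xi)=\prod_{j=1}^k\delta\big(q_{y^j_{\le t}}(\xi)\big),\qquad
E_{t,j}=\mathbf 1\{y^1_t=\dots=y^{j-1}_t=0,\ y^j_t\ne0\}.
\]

\begin{lemma}\label{lem:identity}
For all $v\in\FF_T$ and all $y$,
\begin{equation}\label{identity}
\delta(v)\delta(y)=\frac1T\sum_{\xi}\chi(\xi v)S_\ell(\xi)
-\sum_{t=m+1}^{\ell}\sum_{j=1}^k\frac1T\sum_{\xi}E_{t,j}\,\chi(\xi v)\,S_t(\xi)\,\delta(y_{>t}).
\end{equation}
\end{lemma}

To see how this helps, take $k=2$. In the term $(t,j)$, the prefix of string $j$ is nonzero, so it determines $\xi$ up to fewer than $m$ choices. We put that prefix into $\pi$ and record $\xi$ in the label. The prefix of the other string then enters only through its hash at $\xi$. This hash plays the role of $v$ when we apply \eqref{identity} again to the suffixes.

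Each round multiplies $K$ by about $T$ and divides $A$ by $T$, so the Lipschitz cost $AK$ changes only by a constant. Each round also puts only about half of the coordinates it reads into $\pi$. At the end $P$ is close to $|G|^{1/2}$. The first term of \eqref{identity} stops the recursion and is handled by summation by parts.

\begin{proposition}\label{prop:basic}
Let $n=T^m$. On a binary space with $n^k$ elements, $\delta$ is a sum of at most $(4km^3)^{m+1}$ functions. Each takes at most $3T$ values and, for some integer $r\ge0$, has type
\[
\big(nT^k,\ \ 3^{m+1}T^{k+1+(k-1)r},\ \ T^{-r}\big).
\]
\end{proposition}

The number of summands does not depend on $u$. Take $k=2$, fix a large $m$ and let $u$ grow. Lemma \ref{lem:realize} then gives $p^{2-O(1/m)}$ Lipschitz needles of height $p^{-O(1/m)}$, with bounded sparsity.

\section{Needle Sets for General Smoothness}\label{sec:smooth}

For $\beta>1$ we need $A$ to decay like $K^{-\beta}$. We multiply several copies of the decomposition with $k=2$. In each resulting product we keep the type from Proposition \ref{prop:basic} for at most a fraction $1/\beta$ of the factors, namely those with the smallest $r$. The other factors are treated by (R2) or (R3), and they supply the extra decay of $A$. For $\beta\le1$ we use more strings instead.

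\begin{proposition}\label{prop:general}
Let $\beta>0$ and $\eta\in(0,1)$. There are constants $c,C_1$ such that the following holds for all $\rho\ge1$ and $B\ge\rho^\eta$. There is a binary space $G$ on which $\delta$ is a sum of at most $C_1$ functions with $P\le\rho$ and $AK^\beta\le B$, and
\begin{itemize}
\item[(1)] $|G|\ge c\rho^{-\eta}\min\big\{\rho(\rho B^2)^{1/(2\beta-1)},\ \rho^2B^{1/\beta}\big\}$ if $\beta\ge1$;
\item[(2)] $|G|\ge c\rho^{1+\lfloor1/\beta\rfloor-\eta}B^{1/\beta}$ if $\beta\le1$.
\end{itemize}
\end{proposition}

\section{Theoretical Results}\label{sec:theory}

We first give the upper bound and then the lower bounds that match it. Recall $Q$ from \eqref{Q}.

\subsection{Upper Bound on the Budget}

\begin{proposition}\label{prop:upper}
Let $\cF=\cH^\beta$ with $\beta>1/2$, or $\cF=\cW^\beta$ with integer $\beta\ge1$. For $0<\eps\le s$,
\[
N^*(\cF)\le C\min\{M,Q\}\left(1+\frac{\sigma^2\log M}{\eps^2}\right).
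\]
The bound is attained by a policy that fixes all its measurements in advance.
\end{proposition}

When $Q\le M$, the policy fits a ridge regression on all $p$ features and selects the alternative with the largest fitted value.

\subsection{Lower Bounds on the Budget}

\begin{theorem}\label{thm:holder}
Let $\beta\ge1$ and $\eta\in(0,1)$. There are constants $s_0,c$ such that for $s_0\le s\le p$ and $0<\eps\le cs(s/p)^\eta$,
\[
N^*(\cH^\beta)\ge c\Big(\frac sp\Big)^{\eta}\min\{M,Q,Q'\}\left(1+\frac{\sigma^2}{\eps^2}\right),
\qquad Q':=\frac{p^2}{s}\Big(\frac s\eps\Big)^{1/\beta}.
\]
If also $\eps\ge s(s/p)^{2\beta(\beta-1)}$, then $Q\le Q'$, so Proposition \ref{prop:upper} is optimal up to a factor $C(p/s)^\eta\log M$.
\end{theorem}

For $\beta=1$ the ratio $Q/Q'$ is $s/\eps$. The two bounds therefore agree on the exponent $2$ of $p$ when $\eps/s$ is a small negative power of $p/s$. For Sobolev components no lower limit on $\eps$ is needed.

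\begin{theorem}\label{thm:sobolev}
Let $\beta\ge1$ be an integer and $\eta\in(0,1)$. There are constants $s_0,c,C$ such that for $s_0\le s\le p$ and $0<\eps\le cs(s/p)^\eta$,
\[
c\Big(\frac sp\Big)^{\eta}\ \le\ \frac{N^*(\cW^\beta)}{\min\{M,Q\}\,(1+\sigma^2/\eps^2)}\ \le\ C\log M .
\]
\end{theorem}

For rough components, no single polynomial in $p$ suffices.

\begin{theorem}\label{thm:rough}
Let $0<\beta\le1$ and $\eta\in(0,1)$. There are constants $s_0,c$ such that for $s_0\le s\le p$ and $0<\eps\le cs(s/p)^\eta$,
\[
N^*(\cH^\beta)\ge c\min\left\{M,\ s\Big(\frac ps\Big)^{1+\lfloor1/\beta\rfloor-\eta}\Big(\frac s\eps\Big)^{1/\beta}\right\}\left(1+\frac{\sigma^2}{\eps^2}\right).
\]
\end{theorem}

\begin{remark}
The lower bounds hold for noiseless measurements as well. They are proved by averaging over a uniform prior on the needles. Hence they also bind a Bayesian policy that is given this prior, including the Bayes-optimal policy and every version of the knowledge gradient.
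\end{remark}

\begin{remark}
The theorems do not contradict the estimation bounds of \cite{LLP}, which assume a sparse Riesz condition on the design. They show how much depends on having an assumption of that kind. Without one, in the ranges where our bounds match, sequential sampling and variable selection together save at most a factor $C(p/s)^\eta\log M$ over a fixed design in the worst case.
\end{remark}

\section{Conclusion}

We have found the exponents of the worst-case measurement budget for sparse additive beliefs with Sobolev components, and with H\"older components of smoothness $\beta\ge1$ in the range of Theorem \ref{thm:holder}. The cost of $p$ candidate features is $p^{2\beta/(2\beta-1)}$, up to an arbitrarily small loss in the exponent, even when only boundedly many features are active.

Several questions remain. Our constant $s_0$ is large, of order $\exp(C\eta^{-2}\log(2/\eta))$, and we do not determine the exponent for a particular small sparsity such as $s=2$. For H\"older components our bounds do not match when $\beta<1$ or when $\eps$ is far below $s(s/p)^{2\beta(\beta-1)}$. Finally, our needle sets are algebraic and deliberately difficult. It would be useful to have checkable conditions on a given set of alternatives, weaker than the sparse Riesz condition, that exclude them.

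\appendix
\section*{Appendix A. Notation}

\begin{center}\small
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$\cX$, $M$ & Set of alternatives, and a bound on its size\\
$p$, $s$ & Number of features, and a bound on the number of active features\\
$\beta$, $\cH^\beta$, $\cW^\beta$ & Smoothness, H\"older ball, Sobolev ball\\
$\sigma$, $\eps$, $N^*$ & Noise level, target opportunity cost, optimal budget\\
$Q$, $Q'$ & Effective numbers of alternatives\\
$(P,K,A)$ & Number of features, values per feature, and amplitude of a summand\\
$\FF_u\subset\FF_T$ & Fields of characteristic two, with $T=u^m$ and $n=T^m$\\
$k$, $\ell$ & Number of strings, and their length\\
\bottomrule
\end{tabular}
\end{center}

\section*{Appendix B. Proofs}

\subsection*{B.1 Proof of Lemma \ref{lem:table}}

After deleting alternatives we may assume $4\le M'\le M$. Fix a policy with budget $N$. Let $\PP_i$ be the law of its history and selection under the needle at $i$, and $\PP_0$ the law under $\mu=0$. Let $N_i$ be the expected number of measurements of $i$ under $\PP_0$.

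The two experiments can be coupled until $i$ is first measured, so their total variation distance is at most $N_i$. If $\sigma>0$, the Kullback--Leibler divergence $\mathrm{KL}(\PP_0,\PP_i)$ equals $8N_i\eps^2/\sigma^2$. By Pinsker's inequality the distance is then also at most $2\eps\sqrt{N_i}/\sigma$. Since $\sum_iN_i=N$ and $\sum_i\PP_0(\hat x=i)=1$,
\[
\frac1{M'}\sum_i\PP_i(\hat x=i)\le\frac1{M'}+\min\left\{\frac N{M'},\ \frac{2\eps}\sigma\sqrt{\frac N{M'}}\right\},
\]
where the second entry of the minimum is omitted if $\sigma=0$. If $N\le M'\max\{1/4,\sigma^2/(64\eps^2)\}$, the right side is at most $1/2$. The average opportunity cost is then at least $2\eps$. The lemma follows from $\max\{a/4,b/64\}\ge(a+b)/68$. \qed

\subsection*{B.2 Proof of Lemma \ref{lem:realize}}

Fix a smooth function $\psi$ with compact support in $(-1/2,1/2)$, $\psi(0)=1$ and $\int\psi=0$. Consider one summand $F$, of type $(P,K,A)$. Give each pair $(\kappa,b)$ with $b\in L_\kappa(G)$ its own point $t_{\kappa,b}$ in the grid $\{(j-1/2)/K:1\le j\le K\}$.

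For each $a\in\pi(G)$ create a feature. Its value at the alternative $g\in G$ is
\[
x_a(g)=t_{\kappa,L_\kappa g},\qquad\text{where }\kappa=\kappa(\pi g-a).
\]
For each $i\in G$ define
\[
f^i(t)=\sum_{\kappa,b}\varphi_\kappa(b-L_\kappa i)\,\psi\big(K(t-t_{\kappa,b})\big).
\]
The bumps have disjoint supports, so linearity of $\pi$ and $L_\kappa$ gives
\begin{equation}\label{translate}
f^i\big(x_{\pi i}(g)\big)=F(g-i)\qquad\text{for all }g\in G.
\end{equation}

The $j$th derivative of $f^i$ is bounded by $CAK^j$ for $j\le\nu+1$. The increment of its $\nu$th derivative between $t$ and $t'$ is therefore at most
\[
CAK^\nu\min\{1,K|t-t'|\}\le CAK^\beta|t-t'|^{\beta-\nu}.
\]
Thus $(c_\beta/B)f^i\in\cH^\beta$ for a suitable $c_\beta>0$.

Use disjoint sets of features for different summands. This takes at most $s\cdot p/s=p$ features. Summing \eqref{translate} over the summands writes $(c_\beta/B)\delta(g-i)$ in the form \eqref{model}, with one active feature per summand. In particular, different elements of $G$ have different feature vectors. \qed

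\subsection*{B.3 Proof of Lemma \ref{lem:identity}}

Fix $\xi$. If $\ell\le m$, then $\delta(y)=S_\ell(\xi)$. Otherwise $\delta(y)=S_m(\xi)\delta(y_{>m})$. Appending a zero to a string does not change its polynomial. Hence, for $m<t\le\ell$,
\[
S_{t-1}(\xi)\,\delta(y_{>t-1})=S_t(\xi)\,\delta(y_{>t-1})
=S_t(\xi)\,\delta(y_{>t})\Big(1-\sum_{j=1}^kE_{t,j}\Big).
\]
Telescoping shows that in both cases
\[
\delta(y)=S_\ell(\xi)-\sum_{t=m+1}^\ell\sum_{j=1}^kE_{t,j}\,S_t(\xi)\,\delta(y_{>t}).
\]
Multiply by $\chi(\xi v)/T$ and sum over $\xi$. \qed

\subsection*{B.4 Proof of Proposition \ref{prop:basic}}

We prove the following claim by induction on $\ell$.

\medskip\noindent\emph{Claim.} For $0\le\ell\le m^2$, the function $\delta(v)\delta(y)$ on $\FF_T\times(\FF_u^\ell)^k$ is a sum of at most $(4km^3)^{\lfloor\ell/m\rfloor+1}$ functions. For each summand there is an integer $0\le r\le\ell/m$ such that the summand takes values in $T^{-r-1}\mathbb Z$ and has type
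\begin{equation}\label{claim}
\big(u^{\ell+kr},\ \ 3^{r+1}T^{k+1+(k-1)r},\ \ T^{-r}\big),
\end{equation}
with a map $\pi$ that depends on $y$ only.

\medskip\noindent\emph{The first term of \eqref{identity}.} List $\FF_T$ as $\xi_1,\dots,\xi_T$, and put
\[
\omega_i(v)=\frac1T\sum_{i'\ge i}\chi(\xi_{i'}v),\qquad e_i^j=\delta\big(q_{y^j}(\xi_i)\big).
\]
Summation by parts, followed by telescoping of the product $S_\ell(\xi_i)=e_i^1\cdots e_i^k$, shows that the first term equals
\begin{equation}\label{parts}
\omega_1(v)S_\ell(\xi_1)+\sum_{j=1}^k\sum_{i=2}^T\big(e_i^j-e_{i-1}^j\big)\,\omega_i(v)\prod_{j'<j}e_i^{j'}\prod_{j'>j}e_{i-1}^{j'}.
\end{equation}
The function $\omega_1(v)S_\ell(\xi_1)$ depends only on $v$ and on $k$ fixed hashes, so it has type $(1,T^{k+1},1)$.

Now fix $j$. If $y^j=0$, every difference $e^j_i-e^j_{i-1}$ vanishes. If $y^j\ne0$, fewer than $2m$ of them are nonzero, because $q_{y^j}$ has fewer than $m$ roots. Split the sum over $i$ into $2m$ functions. The first keeps the smallest $i$ with a nonzero difference, the second keeps the next such $i$, and so on. A function is zero when its index does not exist.

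For each of these functions take $\pi=y^j$. As the label take $i$ together with the sign of the difference, and use one further label, with $L=0$, for the value zero. Given the label, the function depends only on $v$ and on $k-1$ fixed hashes. Hence we may take $K=3T^{k+1}\ge2T\cdot T^k+1$.

Each $\omega_i$ takes values in $[-1,1]\cap T^{-1}\mathbb Z$. So \eqref{parts} is a sum of at most $2km+1$ functions of the required form with $r=0$. This proves the claim for $\ell\le m$.

\medskip\noindent\emph{The term $(t,j)$ of \eqref{identity}.} This term vanishes unless $E_{t,j}=1$. In that case $y^j_{\le t}\ne0$, and only the roots $\xi$ of its polynomial contribute. Split the term into $m$ functions, keeping respectively the first root, the second root, and so on. Fix one of them. Whenever its root $\xi$ exists, that root is determined by $y^j_{\le t}$.

Let $v_1,\dots,v_{k-1}$ be the hashes at $\xi$ of the other $k-1$ prefixes of length $t$. When $E_{t,j}=1$ and $\xi$ exists, our function equals
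\[
-\frac1T\,\chi(\xi v)\,\delta(v_1)\cdots\delta(v_{k-2})\cdot\delta(v_{k-1})\,\delta(y_{>t}).
\]
Otherwise it is zero. Apply the induction hypothesis, with length $\ell-t$, to $\delta(v_{k-1})\delta(y_{>t})$. Consider one resulting summand, with data $r',\pi',\kappa',L'_{\kappa'},\varphi'_{\kappa'}$ and type $(P',K',A')$. Its contribution is
\begin{equation}\label{contribution}
-\frac1T\,\chi(\xi v)\,\delta(v_1)\cdots\delta(v_{k-2})\,\varphi'_{\kappa'}\big(L'_{\kappa'}(v_{k-1},y_{>t})\big).
\end{equation}

Define
\[
\pi(v,y)=\big(y^j_{\le t},\ y^1_t,\dots,y^k_t,\ \pi'(y_{>t})\big).
\]
This is a fixed linear map of $y$, because $\pi'$ does not depend on $v_{k-1}$. Its value determines $E_{t,j}$, whether $\xi$ exists, $\xi$ itself, and $\kappa'$. Take the label $(\xi,\kappa')$, with one further label for the value zero, and set
\[
L_{(\xi,\kappa')}(v,y)=\big(\mathrm{Tr}(\xi v),\ v_1,\dots,v_{k-2},\ L'_{\kappa'}(v_{k-1},y_{>t})\big).
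\]
For a fixed label this map is linear, and \eqref{contribution} is a function of its value.

The map $\pi$ has at most $u^{t+k}P'$ values. The ranges of the maps $L$ have total size at most
\[
T\cdot2\cdot T^{k-2}K'+1\le3T^{k-1}K'.
\]
The amplitude is $A'/T$, and the values lie in $T^{-r'-2}\mathbb Z$. This is \eqref{claim} with $r=r'+1$, and $r\le\ell/m$ because $t>m$.

There are at most $km^3$ choices of $t$, $j$ and the position of the root. The total number of summands is therefore at most
\[
2km+1+km^3(4km^3)^{\lfloor\ell/m\rfloor}\le(4km^3)^{\lfloor\ell/m\rfloor+1}.
\]
This proves the claim.

\medskip
Finally, take $\ell=m^2$ and restrict to the subspace $v=0$, which has $n^k$ elements. Restriction preserves types. Since $r\le m$, we have $u^{\ell+kr}\le nT^k$. A function bounded by $T^{-r}$ with values in $T^{-r-1}\mathbb Z$ takes at most $2T+1\le3T$ values. \qed

\subsection*{B.5 Proof of Proposition \ref{prop:general}}

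If $\rho$ is bounded by a constant, let $|G|$ be the largest power of two not exceeding $B^{1/\beta}$, and apply (R2) to $\delta$. Both parts then hold with a small $c$. So we may assume that $\rho$ is large in terms of $\beta$ and $\eta$.

\medskip\noindent\emph{Part (1).} Put $J=\lceil16\beta/\eta\rceil$ and $m=3(J+\lceil\beta J\rceil)$. Let $u$ be the largest power of two for which $n=u^{m^2}$ satisfies $n^J\le\rho$. For large $\rho$ we have $\rho<n^{J+1}$ and $n\ge3^{m(m+1)}$. Define $\lambda$ by $n^\lambda=B^{1/\beta}$, so that $\lambda\ge\eta J/\beta\ge16$. Set
\begin{align*}
h&=\min\Big\{J,\Big\lfloor\frac{J+\lambda}{2\beta-1}\Big\rfloor\Big\}-6,&
a&=\Big\lfloor\frac{J-1-h}2\Big\rfloor,\\
b&=\min\big\{\lfloor\lambda/2\rfloor-1,\ \lceil\beta J\rceil\big\},&
z&=\lfloor\lambda\rfloor-2-2b,
\end{align*}
and $w=h+a+b$. These are nonnegative integers with $h\ge1$, and
\begin{equation}\label{counts}
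J-2\le h+2a\le J-1,\qquad \lambda-3\le2b+z\le\lambda-2,\qquad 3w\le m.
\end{equation}

We also have $w\ge\beta h$. This is clear if $b=\lceil\beta J\rceil$. Otherwise $2b\ge\lambda-4$. Since $\beta\ge1$, the definition of $h$ gives $(2\beta-1)h\le J+\lambda-6$. Therefore $2w\ge h+J+\lambda-6\ge2\beta h$.

Let $G$ be the product of $w$ copies of the space in Proposition \ref{prop:basic} with $k=2$, and one further binary space with $n^z$ elements. Expand $\delta$ in each of the $w$ copies. This writes $\delta$ on $G$ as a sum of at most $(8m^3)^{(m+1)m}$ products.

Consider one product, and order its $w$ factors so that $r_1\le\dots\le r_w$. For the first $h$ factors use the type in Proposition \ref{prop:basic}. For the next $a$ factors use (R3), which gives type $(n^2,3T,T^{-r_i})$. For the last $b$ factors use (R2), which gives type $(1,n^2,T^{-r_i})$. The function $\delta$ on the further space has type $(1,n^z,1)$. By (R1), \eqref{counts} and $T^m=n$, the product has a type with
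\begin{align*}
P&=(nT^2)^hn^{2a}\le n^J\le\rho,\\
K&\le3^{(m+1)w}\,T^{3w}\,n^{2b+z}\,T^{r_1+\dots+r_h}\le n^\lambda\,T^{r_1+\dots+r_h},\\
A&=T^{-(r_1+\dots+r_w)}.
\end{align*}
The ordering gives
\[
r_1+\dots+r_w\ge\frac wh(r_1+\dots+r_h)\ge\beta(r_1+\dots+r_h).
\]
Hence $AK^\beta\le n^{\beta\lambda}=B$.

It remains to bound $|G|=n^{2w+z}$ from below. By \eqref{counts},
\[
2w+z\ge h+J+\lambda-5\ge J+\lambda+\min\Big\{J,\frac{J+\lambda}{2\beta-1}\Big\}-12.
\]
The minimum in part (1) equals $\rho B^{1/\beta}\min\{\rho,(\rho B^{1/\beta})^{1/(2\beta-1)}\}$. Its logarithm to base $n$ is at most
\[
J+\lambda+\min\Big\{J,\frac{J+\lambda}{2\beta-1}\Big\}+2.
\]
So this minimum is at most $n^{14}|G|\le\rho^{14/J}|G|\le\rho^\eta|G|$.

\medskip\noindent\emph{Part (2).} Put $k=1+\lfloor1/\beta\rfloor$ and $m=\lceil2(k^2+k+1)/\eta\rceil$. Let $u$ be the largest power of two for which $T=u^m$ satisfies $T^{m+k}\le\rho$. Then $T^{m+k}\ge c\rho$.

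Let $R$ be the largest power of two not exceeding $B^{1/\beta}/(3^{m+1}T^{k+1})$. This ratio is at least one for large $\rho$, because $B^{1/\beta}\ge\rho^\eta$ and $T^{k+1}\le\rho^{\eta/2}$. Multiply the decomposition in Proposition \ref{prop:basic} by $\delta$ on a binary space with $R$ elements. By (R1) and (R2), each summand has
\[
P=T^{m+k}\le\rho,\qquad AK^\beta\le B\,T^{((k-1)\beta-1)r}\le B.
\]
Finally,
\[
|G|=T^{mk}R\ge c\rho^kB^{1/\beta}T^{-(k^2+k+1)}\ge c\rho^{k-\eta}B^{1/\beta}.
\]
This completes the proof. \qed

\subsection*{B.6 Proof of Proposition \ref{prop:upper}}

Measuring every alternative $\lceil C(1+\sigma^2\log M/\eps^2)\rceil$ times and selecting the best sample mean gives the bound with $M$. We prove the bound with $Q$.

\medskip\noindent\emph{Step 1: a linear representation.} Let $K$ be a power of two and $d=\lceil\beta\rceil pK$. We show that every truth can be written as
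\begin{equation}\label{linear}
\mu(x)=\langle\theta_0,\phi_0(x)\rangle+\langle\theta_1,\phi_1(x)\rangle.
\end{equation}
Here $\phi_0$ maps into $\RR^d$, $\phi_1$ maps into a Hilbert space, and neither depends on $\mu$. The norm $\|\theta_0\|$ is bounded over all truths, and
\begin{equation}\label{tau}
\sup_x\|\phi_1(x)\|\cdot\sup_\mu\|\theta_1\|\le\tau:=C\sqrt{ps}\,K^{1/2-\beta}.
\end{equation}

Divide $[0,1]$ into $2^t$ equal intervals. Let $b_t(x)\in\RR^{\lceil\beta\rceil2^t}$ list the values at $x$ of the local monomials of degree at most $\nu$. Each monomial is rescaled to its interval and is zero elsewhere, so $\|b_t(x)\|\le C$. For a component $f$, let $f_{[t]}$ be its piecewise Taylor polynomial of degree $\nu$ at the left endpoints. Put $t_0=\log_2K$ and $\phi_0(x)=(b_{t_0}(x_j))_{j\le p}$. The first term of \eqref{linear} is the sum of the approximations $f_{[t_0]}$ of the active components. Their coefficients are uniformly bounded in both classes.

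For $f\in\cH^\beta$, Taylor's theorem gives $\|f-f_{[t]}\|_\infty\le2^{-\beta t}$. By equivalence of norms on polynomials of degree $\nu$,
\[
f_{[t]}-f_{[t-1]}=\langle a_t,b_t\rangle\quad\text{with}\quad\|a_t\|^2\le C2^{t(1-2\beta)}.
\]
With $\gamma_t=2^{-t(2\beta-1)/4}$, the remainder $f(x)-f_{[t_0]}(x)$ is the inner product of $(a_t/\gamma_t)_{t>t_0}$ and $(\gamma_tb_t(x))_{t>t_0}$. Since $\beta>1/2$, both sequences have squared norm at most $CK^{1/2-\beta}$.

For $f\in\cW^\beta$, let $x_-$ be the left endpoint of the interval of length $1/K$ containing $x$. The remainder is
\[
\int_{x_-}^x\frac{(x-t)^{\beta-1}}{(\beta-1)!}\,f^{(\beta)}(t)\,dt.
\]
This is the $L^2$ inner product of $f^{(\beta)}$ with a function of norm at most $K^{1/2-\beta}$.

In either case, concatenate these representations over the $p$ features. At most $s$ blocks of $\theta_1$ are nonzero, which gives \eqref{tau}.

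\medskip\noindent\emph{Step 2: the design.} Let $N\ge4d$. Rescale the two terms of \eqref{linear} so that $\|\phi_1(x)\|^2\le d/N$ and both $\|\theta_0\|^2$ and $\|\theta_1\|^2$ are at most $\tau^2N/d$. Put $\phi=(\phi_0,\phi_1)$ and $\theta=(\theta_0,\theta_1)$. After projecting $\theta$, we may work in the finite dimensional span of $\phi(\cX)$. Choose $x^1,\dots,x^N\in\cX$, with repetition allowed, to maximize the determinant of
\[
V=I+\sum_{i=1}^N\phi(x^i)\phi(x^i)^{\mathsf T}.
\]

Take any $x^{N+1}=x\in\cX$. Set $V'=V+\phi(x)\phi(x)^{\mathsf T}$ and $\lambda_i=\phi(x^i)^{\mathsf T}V'^{-1}\phi(x^i)$. Deleting the $i$th point from $V'$ multiplies its determinant by $1-\lambda_i$. By maximality, $\lambda_{N+1}$ is the smallest of the $\lambda_i$.

Let $\Gamma=\Gamma_0+\Gamma_1$ be the Gram matrix of the $N+1$ feature vectors, split according to $\phi_0$ and $\phi_1$. Since $\Gamma_0$ has rank at most $d$, Weyl's eigenvalue inequalities give
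\[
\sum_i\lambda_i=\mathrm{tr}\big(\Gamma(I+\Gamma)^{-1}\big)\le d+\mathrm{tr}\,\Gamma_1\le d+(N+1)\frac dN.
\]
Hence $\lambda_{N+1}\le2d/N\le1/2$, and the Sherman--Morrison formula gives
\begin{equation}\label{leverage}
\phi(x)^{\mathsf T}V^{-1}\phi(x)=\frac{\lambda_{N+1}}{1-\lambda_{N+1}}\le\frac{4d}N.
\end{equation}

\medskip\noindent\emph{Step 3: the selection.} Let $Y_i$ be the measurement at $x^i$, and select a maximizer of
\[
\hat\mu(x)=\phi(x)^{\mathsf T}V^{-1}\sum_{i=1}^N\phi(x^i)Y_i.
\]
The bias at $x$ is $-\phi(x)^{\mathsf T}V^{-1}\theta$. By \eqref{leverage} and $V\succeq I$, its absolute value is at most $\sqrt8\,\tau$. The random part is Gaussian with variance at most $4\sigma^2d/N$. Therefore
\[
\EE\,\mathrm{OC}\le2\,\EE\max_{x\in\cX}|\hat\mu(x)-\mu(x)|\le2\sqrt8\,\tau+4\sigma\sqrt{\frac{2d\log(2M)}N}.
\]
Let $K\ge1$ be the smallest power of two that makes the first term at most $\eps/2$. Since $ps/\eps^2\ge1$, we have $d\le CQ$. Taking $N=\lceil Cd(1+\sigma^2\log M/\eps^2)\rceil$ makes the second term at most $\eps/2$. \qed

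\subsection*{B.7 Proof of Theorems \ref{thm:holder} and \ref{thm:rough}}

Put $\rho=p/s$ and $s_0=4C_1$, with $C_1$ from Proposition \ref{prop:general}. Let $s'\ge4$ be the largest power of two not exceeding $s/C_1$, and set
\[
B=\frac{c_\beta s'}{2^{\beta+2}\eps}.
\]
Then $B\ge cs/\eps$. The assumption on $\eps$, with a small enough constant, gives $B\ge\rho^\eta$. Let $G$ be the space given by Proposition \ref{prop:general}.

On a binary space $G'$ with $s'$ elements, $\delta$ is the average of the $s'$ characters. It is thus a sum of $s'$ functions of type $(1,2,1/s')$. By (R1), $\delta$ on $G\times G'$ is a sum of at most $C_1s'\le s$ functions with $P\le p/s$ and $AK^\beta\le2^\beta B/s'$. Lemma \ref{lem:realize} now gives a needle set with sparsity $s$, height $4\eps$ and $s'|G|\ge4$ alternatives.

If $\beta\ge1$, part (1) of Proposition \ref{prop:general} gives
\begin{equation}\label{size}
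s'|G|\ge c\rho^{-\eta}\min\Big\{s\rho\Big(\frac{\rho s^2}{\eps^2}\Big)^{1/(2\beta-1)},\ s\rho^2\Big(\frac s\eps\Big)^{1/\beta}\Big\}
=c\rho^{-\eta}\min\{Q,Q'\}.
\end{equation}
If $\beta\le1$, part (2) gives $s'|G|\ge cs\rho^{1+\lfloor1/\beta\rfloor-\eta}(s/\eps)^{1/\beta}$. Lemma \ref{lem:table} yields both lower bounds. The last statement of Theorem \ref{thm:holder} follows from
\[
\Big(\frac Q{Q'}\Big)^{\beta(2\beta-1)}=\frac s\eps\,\rho^{-2\beta(\beta-1)}.
\]
This completes the proof. \qed

\subsection*{B.8 Proof of Theorem \ref{thm:sobolev}}

The upper bound is Proposition \ref{prop:upper}. For the lower bound, put $\rho=p/s$. Apply the construction of B.7 with $\eta/3$ in place of $\eta$, at the accuracy $\eps_0=c_0s\rho^{-\eta/3}$, where $c_0\le1$ is a small constant. Since $\eps_0\le s$ and $\beta\ge1$, both $Q$ and $Q'$ are at least $s\rho^{2\beta/(2\beta-1)}$ at this accuracy. By \eqref{size} we obtain a needle set $\cX_0$ for $\cH^\beta$ with height $4\eps_0$, at least four alternatives, and
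\[
|\cX_0|\ge cs\rho^{2\beta/(2\beta-1)-\eta/3}.
\]

We may assume $\eps\le\eps_0$. Let $R=\lfloor(\eps_0/\eps)^{2/(2\beta-1)}\rfloor\ge1$, and place $R$ scaled copies of $\cX_0$ along the diagonal of the cube:
\[
\cX=\bigcup_{a=0}^{R-1}\frac{(a,\dots,a)+\cX_0}R.
\]
For a needle in copy $a$, replace each component $f$ by $\tilde f(t)=R^{1/2-\beta}f(Rt-a)$, extended by zero. Since $f$ has compact support in $(0,1)$, the function $\tilde f$ is smooth and vanishes on all the other copies. For $0\le i\le\beta$,
\[
\|\tilde f^{(i)}\|_{L^2}=R^{i-\beta}\|f^{(i)}\|_{L^2}\le1.
\]
So $\cX$ is a needle set for $\cW^\beta$ with height $4\eps_0R^{1/2-\beta}\ge4\eps$.

Since $2/(2\beta-1)\le2$, we have $R\ge c\rho^{-2\eta/3}(s/\eps)^{2/(2\beta-1)}$. Therefore
\[
|\cX|=R\,|\cX_0|\ge c\rho^{-\eta}\,s\rho^{2\beta/(2\beta-1)}\Big(\frac s\eps\Big)^{2/(2\beta-1)}=c\rho^{-\eta}Q,
\]
and Lemma \ref{lem:table} applies. \qed

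\end{document}
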